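# Recursive Redescending *M*-Estimates for a First-Order Autoregression with Infinite Mean

Claude

*Autonomous unpublished manuscript*

The coefficient of a stable first-order autoregression is estimated by stochastic approximation, with fixed gains $a_n$ of power order and no downweighting of large regressors. The innovations have a regular, symmetric, unimodal density with power tails of index $\alpha\le1$. For score functions which vanish outside an interval, the estimates are shown to converge almost surely to the coefficient if and only if $\sum a_n^{\alpha+1/2}<\infty$. With harmonic gains the criterion is a moment of order one half. The condition is also sufficient for the score of the Cauchy likelihood.

*Key words and phrases.* Stochastic approximation, redescending score, heavy tails, anti-concentration.

## 1. Introduction

The coefficient of the autoregression

$$X_{n+1}=\theta X_n+U_{n+1},\qquad|\theta|<1,\tag{1.1}$$

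can be estimated without storing the data by the recursion of Campbell (1982),

$$T_{n+1}=T_n+a_n\gamma(X_n)\psi(X_{n+1}-T_nX_n).\tag{1.2}$$

Here $\psi$ is a bounded score and the gains $a_n$ are fixed in advance. The weight $\gamma$ limits the influence of a large regressor, as in Denby and Martin (1979). The ordinary $M$-estimate corresponds to $\gamma(x)=x$.

Campbell proves almost sure convergence, for autoregressions of any order, under conditions which for $\gamma(x)=x$ require six moments. Her simulations suggest that much less is needed. The procedure which does best with Cauchy innovations, called SA2, violates the conditions. It is also the only one whose score is *redescending*, that is, tends to zero at infinity. We ask whether a redescending score can do the work of the weight function, and for how heavy a tail.

Nonrecursive $M$-estimates need no weights when the variance is infinite (Davis, Knight and Liu, 1992). For (1.2), the moment conditions were relaxed by Sharia (2008, Section 4.3), whose requirement amounts to $\sum a_n^2\gamma^2(X_n)<\infty$ a.s. The general theory of stochastic approximation with heavy-tailed noise goes back to Krasulina (1969). Nguyen et al. (2026) obtain convergence from a noise moment of order $p>1$ together with $\sum a_n^p<\infty$, and show that this is sharp under their hypotheses. The distributional results of Blanchet, Mijatović and Yang (2024) and Li et al. (2026) concern tail indices between one and two.

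None of these results applies when $\gamma(x)=x$ and the tail index $\alpha$ is at most one. In that case the step evaluated at the true parameter, $a_nX_n\psi(U_{n+1})$, does not even tend to zero. With Huber's score the recursion fails to converge (Section 7).

With a redescending score it can nevertheless converge, because the estimate is seldom accurate enough to be disturbed. The following calculation is heuristic. A step of order one requires a regressor of size $1/a_n$, which has probability about $a_n^\alpha$. The score rejects such an observation unless the current estimate happens to fit it, and this requires $|T_n-\theta|$ to be of order $a_n$. The recursion's own fluctuations spread $T_n$ over a range of order $a_n^{1/2}$, so a fit has probability about $a_n^{1/2}$. This suggests the criterion

$$\textstyle\sum a_n^{\alpha+1/2}<\infty.\tag{1.3}$$

Under the conditions of Section 2, and for $\alpha\le1$, we prove that (1.3) is necessary and sufficient when $\psi$ vanishes outside an interval. It is also sufficient for the score used in SA2.

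Section 3 describes a change of variables used in both halves of the proof. In Section 4 we show that $T_n$ cannot concentrate on a small set near $\theta$, and convergence is deduced in Section 5. Section 6 proves the converse. Section 7 returns to Campbell's algorithms.

## 2. Statement of results

The innovations $U_2,U_3,\dots$ are i.i.d. with density $f$. The pair $(X_1,T_1)$ is independent of them and otherwise arbitrary, so the stationary case is included. By conditioning we take it to be nonrandom. Let $\mathcal F_n=\sigma(U_2,\dots,U_n)$, and write

$$\Delta_n=\theta-T_n,\qquad W_{n+1}=U_{n+1}+\Delta_nX_n,\qquad J_n=a_n\gamma(X_n)\psi(W_{n+1})$$

for the error, the residual and the step. Thus $\Delta_{n+1}=\Delta_n-J_n$. The sign $\asymp$ means that the ratio of the two sides lies between positive constants.

**Conditions.**

**B1:** $f$ is even and strictly decreasing on $[0,\infty)$, $\log f$ is Lipschitz, and $f(u)\asymp(1+|u|)^{-1-\alpha}$ for some $\alpha>0$.

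**B2:** $\gamma$ is odd, Lipschitz and non-negative on $[0,\infty)$, and $\liminf_{x\to\infty}\gamma(x)/x>0$.

**B3:** $\psi$ is odd, Lipschitz and non-negative on $[0,\infty)$, and $\psi'$ is a.e. bounded below by a positive constant on some interval $[-w_0,w_0]$, $w_0>0$.

**B4:** $\psi$ vanishes outside an interval $[-b,b]$.

**B4′:** $\psi(w)=w/\{1+(w/b)^2\}$ for some $b>0$.

**B5:** $a_n\asymp n^{-\kappa}$ for some $0<\kappa\le1$, and $a_{n+1}/a_n=1+O(1/n)$.

Condition B1 holds for the Student laws and the non-Gaussian symmetric stable laws. B2 includes $\gamma(x)=x$. Tukey's biweight, Andrews' sine and Hampel's three-part score satisfy B3 and B4. The alternative B4′ is, up to a constant, the score of a Cauchy or Student likelihood.

**Theorem.** *Assume B1–B3 and B5, with $0<\alpha\le1$.*

(i) *If B4 or B4′ holds and $\sum a_n^{\alpha+1/2}<\infty$, then $T_n\to\theta$ almost surely.*

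(ii) *If B4 holds and $\sum a_n^{\alpha+1/2}=\infty$, there is a constant $\varepsilon_1>0$ such that $\limsup|T_n-\theta|\ge\varepsilon_1$ almost surely.*

**Corollary.** *Assume B1–B3, B4 and B5, with $\kappa=1$ and any $\alpha>0$. Then $T_n\to\theta$ almost surely if and only if $E|U_2|^{1/2}<\infty$.*

Throughout, $c$ and $C$ are positive constants which may change from line to line. They depend only on $\theta$, $f$, $\gamma$, $\psi$, the gains and a bound for the starting value of $X$. Under B4 or B4′,

$$|J_n|\le Ca_n|X_n|/(1+|W_{n+1}|).\tag{2.1}$$

The function

$$\Psi(t)=E\psi(U+t)=\int_0^\infty\psi(w)\{f(w-t)-f(w+t)\}\,dw$$

is continuous, and $t\Psi(t)>0$ for $t\ne0$. Hence

$$\mu_n=E(J_n\mid\mathcal F_n)=a_n\gamma(X_n)\Psi(\Delta_nX_n)\quad\text{satisfies}\quad\Delta_n\mu_n\ge0.\tag{2.2}$$

Most estimates refer to times between $N/4$ and $4N$, where $N$ is large. We then put

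$$a=a_N,\qquad\delta=a^{1/2},\qquad\ell=\lceil\log^2N\rceil.$$

All gains in this range are of order $a$, and $Na\ge c$. A quantity is *negligible* if it is $O(N^{-r})$ for every $r$. The Lebesgue measure of a set $Z$ is written $|Z|$.

## 3. Residual coordinates

We first record some facts about the process. Put $\bar\theta=(1+|\theta|)/2$ and $\varepsilon_0=(1-|\theta|)/4$. Let $\Lambda(y)=\log y$ if $\alpha=1$, and $\Lambda(y)=1$ otherwise.

**Proposition 3.1.** (a) *$P(|X_n|>y)\le Cy^{-\alpha}$ for all $n$ and $y>0$.*

(b) *If $\alpha\le1$, there are $K_0$ and $\beta<1$ such that, for $y\ge K_0$,*

$$P(|X_i|\ge y\text{ for }n\le i\le n+t\mid\mathcal F_n)\le\beta^t(|X_n|/y)^{\alpha/2}.$$

(c) *If $\alpha\le1$ and $y\ge3$, the absolute values of $m$ innovations sum to more than $y$ with probability at most $Cmy^{-\alpha}\Lambda(y)$.*

**Proof.** If $\sum_i|\theta|^i|U_{n-i}|>y$, the $i$th term exceeds $(1-\bar\theta)\bar\theta^iy$ for some $i$. A union bound gives (a). For (b), iterate the inequality

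$$E(|X_{n+1}|^{\alpha/2}\mid\mathcal F_n)\le|\theta X_n|^{\alpha/2}+C\le\beta|X_n|^{\alpha/2},$$

which holds when $|X_n|\ge K_0$. For (c), truncate at $y$ and use Markov's inequality. ∎

By (a) and (b), except with negligible probability, any $\ell$ consecutive times up to $4N$ include one with $|X_i|<K_0$. We shall also use

$$\textstyle\sum_{i=k}^n|X_i|\le(1-|\theta|)^{-1}\big(|X_k|+\sum_{i=k+1}^n|U_i|\big).\tag{3.1}$$

With the innovations held fixed, a small change in $\Delta_i$ can be greatly distorted by one large regressor. With the residuals held fixed, it is carried forward almost unchanged. We hold the residuals fixed for regressors up to a chosen level, and the innovations fixed for much larger ones.

**Definition.** Let $\varphi_M$ be the odd function equal to $\min\{x,(4M-x)^+\}$ for $x\ge0$. The *residual coordinates of level $M$* are

$$V_{i+1}=U_{i+1}+\Delta_i\varphi_M(X_i).$$

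Given $(\Delta_k,X_k)$, the map from $(U_{k+1},\dots,U_n)$ to $(V_{k+1},\dots,V_n)$ is a composition of shears. It is therefore a bijection preserving Lebesgue measure, and the $V$'s have conditional density $\prod f(U_i)$.

Consider two paths $(\Delta_i,X_i)$ and $(\Delta_i',X_i')$, reindexed by $0\le i\le m$, with the same coordinates $V_1,\dots,V_m$ of level $M$. Suppose their gains are at most $\bar a$ and differ by at most $\eta$. Put

$$d_i=\Delta_i'-\Delta_i,\qquad e_i=|X_i'-X_i|,\qquad S=\textstyle\sum_{i<m}|\varphi_M(X_i)|.$$

**Proposition 3.2.** *There is a constant $C_*$ with the following property. Let $0\le D\le\varepsilon_0$ and $R=e_0+DS$. Suppose that*

(i) *$R\le M$, and $|\Delta_i|\le\varepsilon_0$ for $i<m$;*

(ii) *whenever $i<m$ and $|X_i|\ge M$, B4 holds and $|W_{i+1}|>b+D|X_i|+R$;*

(iii) *$|d_0|+C_*(\bar aR+\eta S)\le D$.*

*Then, for $i\le m$,*

$$|d_i-d_0|\le C_*(\bar aR+\eta S),\qquad e_i\le\bar\theta^ie_0+DS,\qquad\textstyle\sum_{j\le m}e_j\le C_*R.$$

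*The densities of $(V_1,\dots,V_m)$ along the two paths differ by a factor of at most $e^{C_*R}$.*

**Proof.** Suppose inductively that $i<m$ and $|d_j|\le D$ for $j\le i$. For these $j$ we have $|\Delta_j'|\le2\varepsilon_0$, so

$$|U_{j+1}'-U_{j+1}|\le D|\varphi_M(X_j)|+2\varepsilon_0e_j,\qquad e_{j+1}\le\bar\theta e_j+D|\varphi_M(X_j)|.\tag{3.2}$$

This gives both assertions about the $e_j$ up to index $i+1$. In particular $e_j\le R$.

If $|X_j|<M$, then $|X_j'|\le2M$ and both residuals equal $V_{j+1}$. Hence $|d_{j+1}-d_j|\le C(\bar ae_j+\eta|\varphi_M(X_j)|)$.

If $|X_j|\ge M$, use $W_{j+1}=V_{j+1}+\Delta_j\{X_j-\varphi_M(X_j)\}$. The two residuals differ by at most $D|X_j|+4\varepsilon_0e_j$. By (ii) both lie outside $[-b,b]$, and $d_{j+1}=d_j$.

Summing over $j\le i$ bounds $|d_{i+1}-d_0|$, and (iii) completes the induction. The last assertion follows by summing the first inequality in (3.2), since $\log f$ is Lipschitz. ∎

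## 4. Lemma

We bound the probability that $\Delta_n$ falls in a small set by varying one earlier residual and holding the other coordinates fixed. Conditioning on one-dimensional fibres in this way is the stratification method described by Davydov, Lifshits and Smorodina (1998). Here the residual must be chosen according to the size of the recent observations. The function $g$ below will account for one further step in Section 5.

**Lemma 4.1.** *Let $1/2<\alpha\le1$ and $N/2\le n\le2N$. Suppose that $|g|\le\delta$ and*

$$|g(z,x)-g(z',x')|\le\tfrac12|z-z'|+a|x-x'|.$$

*If $\ell\delta\le r\le1/\ell$ and $Z\subset[-r,r]$ is a Borel set, then*

$$P\{\Delta_n+g(\Delta_n,X_n)\in Z\}\le\ell^C(r|Z|/a+\delta).$$

**Proof.** Write $F=\Delta_n+g(\Delta_n,X_n)$. Let $M_i=2^ir/a$ for $0\le i\le I$, where $I$ is the largest index with $M_I\le1/(a\ell)$. Put

$$L_i=1/(aM_i),\qquad m_i=3\ell^2\lceil L_i^\alpha\rceil,\qquad S_i=\textstyle\sum_{j=n-m_i}^n|X_j|.$$

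Then $\ell\le L_i\le1/\delta$ and $m_i=o(N)$. Proposition 3.1 and (3.1) give

$$P(S_i\ge M_i/2)\le\ell^C(\delta M_i)^{-2\alpha}\le\ell^C/(\delta M_i),\tag{4.1}$$

because $\delta M_i\ge1$ and $2\alpha>1$. For $i=I$ this is at most $\ell^C\delta$. It therefore suffices to bound the probabilities of

$$G_i=\{F\in Z,\ S_i<M_i,\ S_{i-1}\ge M_{i-1}\},$$

where conditions involving $S_{i-1}$ are omitted if $i=0$. Fix $i$, and drop the subscript from $M$, $L$ and $m$. On $G_i$, by (2.1),

$$|\Delta_j|\le r+\delta+CaM\le C_1/L,\qquad n-m\le j\le n.\tag{4.2}$$

*Finding a residual to vary.* For $n-m<j<n$, call $j-1$ a trial if $|X_{j-1}|\le K_0$ and $|\Delta_{j-1}|\le C_1/L$. Let $A_j$ be the event that $j-1$ is a trial, $2L\le U_j\le3L$ and $|W_{j+1}|\le w_0$. The first two requirements give $L\le X_j\le4L$ and $|\Delta_jX_j|\le C$. Thus $P(A_j\mid\mathcal F_{j-1})\ge cL^{-\alpha}$ at every trial.

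Select trials successively, each being the first one at least two time units after its predecessor. By (4.2) and the remark after Proposition 3.1, at least $\ell L^\alpha$ are selected on $G_i$, apart from an event of negligible probability. The probability that this many are selected and all fail is at most $e^{-c\ell}$. So $P(G_i)\le\sum_jP(G_i\cap A_j)$, up to a negligible term.

*Varying it.* Fix $j$. Condition on $\mathcal F_j$ and on the coordinates $V_{j+2},\dots,V_n$ of level $M$, leaving $w=W_{j+1}$ free. Suppose that $w$ gives a path in $G_i\cap A_j$, and let $w'$ be any point of $[-w_0,w_0]$. Compare the two paths from time $j+1$ onward. By B2 and B3,

$$e_0=|w'-w|,\qquad|d_0|\asymp aLe_0=e_0/M.$$

Take $D=2|d_0|$ and $\eta=0$ in Proposition 3.2. Since $S\le M$, we have $R\le Ce_0$ and $C_*\bar aR\le C|d_0|/L\le|d_0|/2$. This gives (iii). Hypothesis (i) follows from (4.2), and (ii) is vacuous. Therefore

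$$|F(w')-F(w)|\ge|d_0|/4-aR\ge c|w'-w|/M.$$

The values of $w$ which give a path in $G_i\cap A_j$ thus have measure at most $CM|Z|$.

If there is any such value, Proposition 3.2 gives two further facts. The conditional density of $w$ varies by a bounded factor over $[-w_0,w_0]$, and every point of that interval gives a path in $A_j\cap\{S_{i-1}\ge M_{i-1}/2\}$. Consequently

$$P(G_i\cap A_j)\le CM|Z|\,P(A_j\cap\{S_{i-1}\ge M_{i-1}/2\}).$$

The number of $A_j$ which occur is at most the number of $j$ with $U_j\ge2L$. This is binomial with mean at most $C\ell^2$, and exceeds $\ell^3$ with negligible probability. Up to a negligible term, then,

$$P(G_i)\le C\ell^3M_i|Z|\,P(S_{i-1}\ge M_{i-1}/2).$$

For $i=0$ the bound is $C\ell^3r|Z|/a$. For $i\ge1$ it is at most $\ell^C|Z|/\delta$, by (4.1). Since $1/\delta\le r/a$ and $I\le\ell$, the lemma follows. ∎

## 5. Almost sure convergence

The first lemma shows that large single steps are the only obstacle to convergence.

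**Lemma 5.1.** *Assume B1–B3, B5 and either B4 or B4′, with any $\alpha>0$. The last requirement of B2 may be replaced by $\gamma\not\equiv0$. If $\sum a_n^s<\infty$ for $s=\min(1+\alpha,2)$, then $T_n\to\theta$ almost surely on the event $\{J_n\to0\}$.*

**Proof.** Where $|u+t|\ge|t|/2$ we have $|\psi(u+t)|\le C/|t|$, and elsewhere $f(u)\le C|t|^{-s}$. Since $\int|\psi|^s<\infty$, it follows that $E|\psi(U+t)|^s\le C|t|^{-s}$. Thus, whatever the value of $X_n$,

$$E(|J_n|^s\mid\mathcal F_n)\le C(a_n/|\Delta_n|)^s.$$

Martingale differences satisfy $E|\sum\xi_n|^s\le2\sum E|\xi_n|^s$ for $1\le s\le2$ (von Bahr and Esseen, 1965). So for each $\varepsilon>0$ the martingale $\sum(J_n-\mu_n)1\{|\Delta_n|>\varepsilon\}$ converges a.s.

Suppose $J_n\to0$. On a late stretch $j\le i\le n$ throughout which $|\Delta_i|>\varepsilon$, the sign of $\Delta_i$ is constant. By (2.2),

$$|\Delta_n|=|\Delta_j|-\textstyle\sum_{i=j}^{n-1}|\mu_i|+o(1),$$

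uniformly as $j\to\infty$. If $|\Delta_n|\le\varepsilon$ infinitely often, this gives $\limsup|\Delta_n|\le\varepsilon$.

Otherwise $\sum|\mu_n|<\infty$ and $\Delta_n$ has a finite nonzero limit. Choose a compact interval, of positive length, on which $\gamma>0$. At late times when $X_n$ lies in it, $|\mu_n|/a_n$ is bounded away from zero. Such times have positive density by the ergodic theorem, so $\sum|\mu_n|=\infty$ by B5. This is a contradiction, and $\varepsilon$ was arbitrary. ∎

A large innovation produces a whole run of large regressors. Under B4′ each of them moves the estimate, and we need to know that these moves do not concentrate its distribution. The next lemma is a variant of Boole's (1857) observation that $w\mapsto w-1/w$ preserves Lebesgue measure.

**Lemma 5.2.** *Under B4 or B4′, for $\lambda\ge0$, $s\ge1$ and any Borel set $Z$,*

$$|\{w:|w|>bs,\ w-\lambda\psi(w)\in Z\}|\le(1+4/s^2)|Z|.$$

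**Proof.** This is trivial under B4. Under B4′, rescale so that $b=1$. The derivative of $w-\lambda\psi(w)$ is $1+q(w)$, where $q(w)=\lambda(w^2-1)/(1+w^2)^2$ is non-negative for $|w|>s$. A point therefore has at most one preimage on each of the two half-lines. We must bound the sum of the reciprocal derivatives at these preimages.

With one preimage the sum is at most one. If $w_1$ and $-w_2$ are both preimages, with $w_1,w_2>s$, equating their images gives

$$\lambda=(1+w_1^2)(1+w_2^2)/(1+w_1w_2).$$

Writing $q_i=q(w_i)$, we obtain $1-q_1q_2=\{(w_1+w_2)/(1+w_1w_2)\}^2\le4/s^2$. Hence

$$\frac1{1+q_1}+\frac1{1+q_2}=1+\frac{1-q_1q_2}{(1+q_1)(1+q_2)}\le1+\frac4{s^2}.\qquad∎$$

**Proof of the Theorem, part (i).** The hypothesis says that $\kappa(\alpha+1/2)>1$. So $\alpha>1/2$, and by Lemma 5.1 it is enough to show that $J_n\to0$ a.s.

Put $M=1/(a\ell)$. Call a time $n$ *dangerous* if

$$|X_n|\ge M\quad\text{and}\quad|W_{n+1}|\le b\ell|X_n|/M.$$

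At all other times in $[N,2N]$, (2.1) gives $|J_n|\le C/\ell$. Say that a run starts at $k+1$ if $|X_k|<M\le|X_{k+1}|$. It lasts as long as $|X_i|\ge M$. Let $B_k$ be the event that a run starts at $k+1$ and has a dangerous time among its first $\ell$ times. We claim that

$$P(B_k)\le\ell^CM^{-\alpha}\delta,\qquad N-\ell\le k\le2N.\tag{5.1}$$

Runs longer than $\ell$ have negligible probability. So (5.1) bounds the probability of a dangerous time in $[N,2N]$ by $\ell^CNa^{\alpha+1/2}$. This is summable over $N=2^i$, and the Borel–Cantelli lemma gives $J_n\to0$.

To prove (5.1), note that when $|X_k|<M\le|x|$, the conditional density of $X_{k+1}$ at $x$ satisfies

$$f(x-\theta X_k)\le Cf(x)\le CM^{-1-\alpha}.\tag{5.2}$$

By (2.1), the further requirement $|J_k|>\delta$ confines $X_{k+1}$ to an interval of length $C\delta M$. This case contributes at most $C\delta M^{-\alpha}$, so we may suppose $|J_k|\le\delta$.

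Now fix $x=X_{k+1}$ and $\mathbf u=(U_{k+2},\dots,U_{k+\ell+1})$. Let $Z(x,\mathbf u)$ be the set of values of $\Delta_{k+1}$ which lead to a dangerous time among the first $\ell$ times of the run. We bound its measure and then its extent.

At any one time $i$, the dangerous values of $\Delta_i$ form an interval of length $2b\ell/M$. At a time of the run which is not dangerous, the affine coordinate $w=U_{i+1}+\Delta_iX_i$ satisfies $|w|>b\ell$. In this coordinate the step is $w\mapsto w-\lambda\psi(w)$, with $\lambda=a_iX_i\gamma(X_i)$. Decomposing according to the first dangerous time and applying Lemma 5.2, we get

$$|Z(x,\mathbf u)|\le\ell(1+4/\ell^2)^\ell\,2b\ell/M\le C\ell^3a.\tag{5.3}$$

Let $u^*$ be the largest absolute value of a coordinate of $\mathbf u$. If $|\Delta_i|\ge2u^*/M+\delta$ at one of the times considered, then $|W_{i+1}|\ge\delta|X_i|/2$. Such a time is not dangerous, and $|J_i|\le C\delta$. Hence $Z(x,\mathbf u)\subset[-r,r]$, where $r=2u^*/M+C_2\ell\delta$ for some $C_2\ge1$. Since $a^\alpha\le\delta$,

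$$P(r>1/\ell)\le\ell^C\delta,\qquad E\min(r,1)\le\ell^C\delta.\tag{5.4}$$

As $\mathbf u$ is independent of $\mathcal F_{k+1}$, the case $r>1/\ell$ contributes at most $\ell^CM^{-\alpha}\delta$ to $P(B_k)$.

On what remains of $B_k$, the pair $(\Delta_k,X_k)$ lies in the rectangle $|z|\le2/\ell$, $|y|\le M$. Moreover $\Delta_{k+1}=\Delta_k+g_x(\Delta_k,X_k)$, where

$$g_x(z,y)=-a_k\gamma(y)\psi\{x-(\theta-z)y\}.$$

On the rectangle the argument of $\psi$ has absolute value at least $cM$, so $|\psi|\le C/M$ and $|\psi'|\le C/M^2$ there. Thus $|g_x|\le Ca$, and $g_x$ has Lipschitz constants $Ca$ in $z$ and $Ca/M$ in $y$. Extended to the plane by projection onto the rectangle, it satisfies the hypotheses of Lemma 4.1.

By (5.2), at the cost of a constant factor we may integrate $x$ against $f$ over $|x|\ge M$, independently of $\mathcal F_k$. Lemma 4.1 and (5.3) then bound the remaining probability by

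$$\ell^CM^{-\alpha}\{E\min(r,1)+\delta\}.$$

Together with (5.4) this proves (5.1). ∎

## 6. Failure of convergence

In this section B4 holds, $\alpha\le1$ and $\kappa(\alpha+1/2)\le1$. We show that an error which is small at time $N$ exceeds a fixed $\varepsilon$ by time $4N$ with probability at least $c/\log N$. Both the time spent near $\theta$ and the effect of the large steps will be bounded in terms of this probability. A drift inequality will then show that they cannot both be small.

We fix constants in the following order. Choose an integer $\nu\ge1$ with $\kappa\alpha(\nu+1)>4$, and put $A=4(\nu+2)/(1-|\theta|)$. Choose $K$, and then $K'\ge K_0$, so that

$$P\big(\textstyle\sum_{i\ge0}|\theta|^i|U_{i+2}|>K/2\big)\le\frac14,\qquad(1-\bar\theta)K'>2K+3A.\tag{6.1}$$

Put $R_0=K+K'+3A$ and $b'=b+3+R_0$. Take $\varepsilon\le\varepsilon_0$ so small that $1/\varepsilon>K'+b+1$, that $\gamma(x)\ge cx$ for $x\ge1/\varepsilon$, and that for large $N$

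$$a_n\gamma(x)\psi(w)>2\varepsilon\quad\text{if }N\le n\le4N,\ x\ge1/a,\ w_0/2\le w\le w_0.\tag{6.2}$$

Finally let $\rho=Q\delta$, where $Q\ge1$ will be chosen at the end and $N$ is large in terms of $Q$. Constants which depend on $Q$ are written $c_Q$, $C_Q$.

Until the end of the proof of (6.8), we condition on $\mathcal F_N$ and assume $|X_N|\le K'$ and $|\Delta_N|\le\varepsilon$. Let

$$\tau=\inf\{n\ge N:|\Delta_n|>\varepsilon\},\qquad p=P(\tau\le4N).$$

**Lemma 6.1.**

$$\sum_{n=N}^{3N}E\big[(1+|\Delta_n|/a)^{-1-\alpha};\ \tau>n,\ |X_n|\le2/a\big]\le Ca^{-\alpha}p.$$

**Proof.** Suppose $\tau>n$ and $|X_n|\le2/a$. With probability at least $ca^\alpha$ we have $3/a\le U_{n+1}\le4/a$. Then $J_n=0$ and $1/a\le X_{n+1}\le6/a$. Next, $W_{n+2}\in[w_0/2,w_0]$ with conditional probability at least $c(1+|\Delta_n|/a)^{-1-\alpha}$. By (6.2) this gives $\tau=n+2$. Now sum over $n$. ∎

The next lemma steers the estimate to a prescribed nearby point.

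**Lemma 6.2.** *For each $C_0\ge1$ there are $L_0$, $c_0>0$ and $C_1$ with the following property. Let*

$$L_0\le L\le C_0/\delta,\qquad h=aL,\qquad t=\lfloor L^\alpha/\Lambda(L)\rfloor,\qquad N\le k\le2N.$$

*Suppose $|X_k|\le K'$, $|\Delta_k|\le C_0/L$ and $|y-\Delta_k|\le h$. Then, given $\mathcal F_k$, with probability at least $c_0/\{L\Lambda(L)\}$,*

$$|\Delta_{k+t}-y|\le a,\qquad|X_{k+t}|\le K,\qquad\max_{k\le i\le k+t}|\Delta_i-\Delta_k|\le C_1h.\tag{6.3}$$

**Proof.** By Proposition 3.1(c), there is $\lambda_0\ge1$ such that the absolute values of $t$ innovations sum to at most $\lambda_0L$ with probability at least $3/4$. Constants $\lambda\ge4\lambda_0$ and $\lambda_2$, and an integer $\sigma\ge2$, are specified below; $L_0$ is chosen last. For $k<j\le k+t/2$, let $E_j$ be the event that

(a) $\lambda L\le U_j\le2\lambda L$;

(b) $|W_{j+1}|\le w_0$;

(c) $\lambda_2\le U_i\le2\lambda_2$ for $j+2\le i\le j+\sigma$;

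(d) the absolute values of the other innovations in $(k,k+t]$ sum to at most $\lambda_0L$, and $\sum_{i=j+\sigma+1}^{k+t}|\theta|^{k+t-i}|U_i|\le K/2$.

Note that $h\le C_0^2/L$. On $E_j$ the steps before $j$ total at most $Ch$, and $\lambda L/2\le X_j\le3\lambda L$. So $\Delta_jX_j$ is bounded, and by (b) so is $U_{j+1}$. For large $L_0$ we thus have $\sum_{i=j+1}^{j+\sigma}|U_i|\le L$. In particular the $E_j$ are disjoint.

By (3.1), over $[k,k+t]$ we have $\sum|X_i|\le C\lambda L$, and hence $|\Delta_i-\Delta_k|\le C\lambda h$. Multiplying the bounds for $|\Delta_i|$ and $|X_i|$ gives $|\Delta_iX_i|\le\lambda_1$, where $\lambda_1$ depends only on $\lambda$ and $C_0$. Take $\lambda_2=b+\lambda_1+1$, so that $J_i=0$ for $j<i<j+\sigma$. Take $\sigma$ with $|\theta|^\sigma\lambda\le1$, so that $|X_{j+\sigma}|\le4L$. The steps other than $J_j$ then total at most $C_3h$, with $C_3$ independent of $\lambda$. Also $|X_{k+t}|\le4L|\theta|^{t/2-\sigma}+K/2\le K$.

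Fix all innovations except $u=U_{j+1}$, and let $u$ traverse the interval defined by (b). At its two ends $J_j$ has opposite signs and absolute value at least $c\lambda h$. Choose $\lambda$ with $c\lambda>C_3+1$. By continuity, $\Delta_{k+t}=y$ for some $u$ in the interval.

For the rest of this proof, constants may depend on $C_0$. Compare two values $u,u'$ in the interval, and let $d_i=\Delta_i'-\Delta_i$. Then $|d_{j+1}|\le Ch|u'-u|$. Since $|X_i\Delta_i'|\le\lambda_1$, for $i>j$ we have

$$|d_{i+1}|\le(1+CaX_i^2)|d_i|+Ca|\theta|^{i-j-1}|u'-u|.$$

As $a\sum X_i^2\le CaL^2\le C$, it follows that $|d_{k+t}|\le Ch|u'-u|$. So (6.3) holds on an interval of values of $u$ of length $c/L$, on which $f\ge c$. Requirements (a), (c) and (d) together have probability at least $cL^{-\alpha}$. Summing over $j$ gives the lower bound $ctL^{-1-\alpha}$, as required. ∎

Call $n$ *ordinary* if $|X_n|\le K'$. An *excursion* consists of an ordinary time and all later times before the next ordinary one. For $n\ge N$, let $k(n)$ be the first time of the excursion containing $n$. Let $\zeta$ be the first $n\ge N$ at which one of the following occurs:

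- $|\Delta_n|>\varepsilon$;
- $n-k(n)>\ell$;
- more than $\nu$ of $|U_{k(n)+1}|,\dots,|U_n|$ exceed $\delta^{-1/2}$.

Since $N(C\ell\delta^{\alpha/2})^{\nu+1}\to0$, Proposition 3.1 gives $P(\zeta\le2N)\le p+o(1)$. Moreover,

$$\textstyle\sum_{i=k(n)}^n|\varphi_M(X_i)|\le AM\qquad\text{if }n<\zeta\text{ and }M\ge1/\rho.\tag{6.4}$$

To see this, split the sum at the innovations exceeding $\delta^{-1/2}$. On each of the at most $\nu+1$ pieces, $X_i$ is within $C\delta^{-1/2}$ of a geometric sequence of ratio $\theta$. Such a sequence contributes at most $4M/(1-|\theta|)$, and $\ell\delta^{-1/2}=o(M)$.

From now on $M$ and $M'$ range over the numbers $2^i/\rho$, $i\ge0$, which do not exceed $1/a$. Call $n$ an *$M$-fit* if

$$|X_n|\ge M\quad\text{and}\quad|W_{n+1}|\le b'|X_n|/M.$$

Among the times $N\le n<\min(\zeta,2N)$, let $H(M)$ be the expected number which are the first $M$-fit of their excursion. Let $\Gamma(M)$ be the expected number at which $|\Delta_n|\le1/M$, $|X_n|\le1/a$, and no earlier time of the same excursion is an $M$-fit.

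**Lemma 6.3.** $\Gamma(M)\le C_Q\Lambda(N)a^{-\alpha}p/(aM)$.

**Proof.** Put $h=1/M$ and $L=h/a$, so that $1\le L\le Q/\delta$. For bounded $L$ the assertion follows from Lemma 6.1. We may therefore suppose that $L$ is large in terms of $Q$. The idea is to steer the estimate just before an excursion, so that the same excursion ends within $Ca$ of $\theta$ instead of within $h$.

Fix $N\le k\le n<2N$. Given $\mathcal F_k$, the paths for which $k(n)=k$ and $n$ is counted in $\Gamma(M)$ correspond to a set $\mathcal V$ of coordinate vectors $\mathbf v=(V_{k+1},\dots,V_n)$ of level $M$. The vector is empty if $n=k$. Along such a path the steps with $|X_i|\ge M$ vanish. By (6.4),

$$|\Delta_i|\le h+CaAM\le C_0/L,\qquad k\le i\le n,$$

where $C_0=Q^2+CA$.

For $\mathbf v\in\mathcal V$, put $y(\mathbf v)=\Delta_k-\Delta_n$, and take $t$ from Lemma 6.2. Consider a second path which satisfies (6.3) with $y=y(\mathbf v)$, and then has coordinates $\mathbf v$ at times $k+t+1,\dots,n+t$. Compare this last part with the first path by Proposition 3.2, taking $D=3h$. We have

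$$|d_0|\le2h,\qquad e_0\le K+K',\qquad S\le AM,\qquad R\le R_0,$$

and B5 gives $\eta\le Cat/N\le Cah$. Hypothesis (i) is clear, and (ii) follows from the definition of $b'$. Hypothesis (iii) holds because $C_*(\bar aR+\eta S)\le Ca\le h$.

Now $|d_0+\Delta_n|\le a$, so the second path has $|\Delta_{n+t}'|\le Ca$ and $|X_{n+t}'|\le2/a$. Between times $k$ and $n+t$ its error is at most $C_0/L+C_Qh\le\varepsilon$ in absolute value. For $k<i\le n$, by (6.1),

$$|X_{i+t}'|>K'-\bar\theta(K+K')-3A>K.$$

It therefore belongs to the event $F_{k,n}$ that $\tau>n+t$, $|\Delta_{n+t}|\le Ca$, $|X_{n+t}|\le2/a$, and $k+t$ is the last time up to $n+t$ with $|X_i|\le K$.

The density of $\mathbf v$ along the second path is at least $e^{-C_*R_0}$ times its density along the first. Integrate first over the steering period, for fixed $\mathbf v$, and then over $\mathcal V$. Lemma 6.2 gives

$$P(F_{k,n}\mid\mathcal F_k)\ge\frac{c_Q}{L\Lambda(N)}P(\mathcal V\mid\mathcal F_k).$$

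For fixed $n$ the events $F_{k,n}$ are disjoint, and $n+t\le3N$. Take expectations, sum over $k$ and $n$, and apply Lemma 6.1. ∎

Fix $s\in(0,\alpha]$, with $s<3\alpha-1$ if $\alpha>1/3$. The cost of a step of size $aM$ in the drift inequality will be

$$\omega(M)=(aM)^{2-\alpha}\min(1,aM/\rho)^s.$$

Write $\Omega=\sum_M\omega(M)H(M)$.

**Lemma 6.4.** $a\Gamma(1/\rho)+\Omega\le CQ^{-2s}Na+C_QNa\,p\log N$.

**Proof.** By Lemma 6.3,

$$\begin{aligned}\sum_M\omega(M)M^{-\alpha}\Gamma(M)&\le C_Q\Lambda(N)\,p\sum_M(aM)^{1-2\alpha}\\&\le C_Q\,p\max(1,\delta^{1-2\alpha})\log N\le C_QNa\,p\log N.\end{aligned}\tag{6.5}$$

Only one logarithm appears, since the sum produces one only at $\alpha=1/2$, and $\Lambda$ only at $\alpha=1$. The last step uses $Na^{\alpha+1/2}\ge c$, which is the divergence hypothesis. Because

$$\omega(1/\rho)\rho^\alpha=aQ^{2\alpha-2-2s},\tag{6.6}$$

the term $M=1/\rho$ of (6.5) gives the required bound for $a\Gamma(1/\rho)$.

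We next show that

$$H(M)\le CM^{-\alpha}\sum_{j=N}^{2N-1}E\big[(1+M|\Delta_j|)^{-1-\alpha};\ \zeta>j,\ |X_j|<M\big].\tag{6.7}$$

Let $n$ be counted in $H(M)$, and let $j<n$ be the last time with $|X_j|<M$. Then $|W_{j+1}|\ge(1-\bar\theta)M>b$, and no time strictly between $j$ and $n$ is an $M$-fit. Hence $\Delta_n=\Delta_j$. For $|x|\ge M$, B1 gives

$$P(|U+zx|\le b'|x|/M)\le C(1+M|z|)^{-1-\alpha}.$$

Also, on $\{|X_j|<M\}$, Proposition 3.1(b) gives

$$\sum_{n>j}P(|X_i|\ge M\text{ for }j<i\le n\mid\mathcal F_j)\le CE\big[(|U|/M)^{\alpha/2};|U|\ge cM\big]\le CM^{-\alpha}.$$

These two bounds prove (6.7).

Suppose first that $\alpha\le1/3$. Since $1+M|z|\ge aM(1+|z|/a)$, Lemma 6.1 and (6.7) give $H(M)\le Cp(aM)^{-1-2\alpha}$. Thus $\Omega\le Cp\sum_M(aM)^{1-3\alpha}\le Cp\log N$, which suffices.

Now let $\alpha>1/3$. In (6.7) use

$$(1+M|z|)^{-1-\alpha}\le C\sum_{M'\le M}(M'/M)^{1+\alpha}1\{|z|\le1/M'\}+(\rho M)^{-1-\alpha}.$$

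A time in (6.7) with $|\Delta_j|\le1/M'$ is either counted in $\Gamma(M')$ or follows an $M'$-fit in its own excursion. Each excursion has at most $\ell$ times of the second kind. Therefore

$$H(M)\le CM^{-1-2\alpha}\Big[\sum_{M'\le M}(M')^{1+\alpha}\{\Gamma(M')+\ell H(M')\}+N\rho^{-1-\alpha}\Big].$$

By the choice of $s$, the numbers $\omega(M)M^{-1-2\alpha}$ decrease geometrically. Multiplying by $\omega(M)$ and summing, we obtain

$$\Omega\le C\sum_{M'}\omega(M')(M')^{-\alpha}\Gamma(M')+C\ell\rho^\alpha\Omega+CN\omega(1/\rho)\rho^\alpha.$$

Since $\ell\rho^\alpha\to0$, the lemma follows from (6.5) and (6.6). ∎

**Proof of the Theorem, part (ii).** Let $\Phi(z)=(z^2+\rho^2)^{1-\alpha/2}$. Smoothed powers of this kind are also used as Lyapunov functions by Li et al. (2026). We have $|\Phi''|\le C\rho^{-\alpha}$ and $|\Phi'(z)-\Phi'(z')|\le C|z-z'|^{1-\alpha}$, so

$$\Phi(z-u)-\Phi(z)+\Phi'(z)u\le C\min(\rho^{-\alpha}u^2,|u|^{2-\alpha}).$$

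Put $Y_n=\Phi(\Delta_n)1\{\zeta>n\}$. We sum the expected increments of $Y_n$ over $N\le n<2N$. When $|X_n|<1/a$ we use the expansion above, with $u=J_n$. There are three contributions besides the linear term.

If $|X_n|<1/\rho$, the remainder is at most $C\rho^{-\alpha}a^2X_n^2$. By Proposition 3.1(a), these times contribute at most $CNa^2/\rho^2=CQ^{-2}Na$.

If $|X_n|<1/a$ and $M\le|X_n|<2M$, the remainder is at most $C\omega(M)$, and it vanishes unless $n$ is an $M$-fit. By (6.4), an excursion has at most $A$ such times before $\zeta$. Together these contribute at most $C\Omega$.

If $|X_n|\ge1/a$, use instead $Y_{n+1}-Y_n\le1\{|W_{n+1}|\le b\}$. Since $\log f$ is Lipschitz, this event has conditional probability at most $C$ times that of $W_{n+1}\in[w_0/2,w_0]$. The latter forces $\tau=n+1$, by (6.2). So these times contribute at most $Cp$.

As $Y_{2N}\ge0$, we conclude that

$$\sum_{n=N}^{2N-1}E\big[\Phi'(\Delta_n)\mu_n;\ \zeta>n,\ |X_n|<1/a\big]\le\Phi(\Delta_N)+CQ^{-2}Na+C\Omega+Cp.$$

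The integrands on the left are non-negative, by (2.2). To bound the sum below, suppose that $n<\zeta$ is ordinary and $z=|\Delta_n|>\rho$. With probability at least $cz^\alpha$ we have $2/z\le U_{n+1}\le3/z$. Then $J_n=0$, $\zeta>n+1$ and $1/z\le X_{n+1}\le4/z<1/a$. This gives $\Phi'(\Delta_{n+1})\mu_{n+1}\ge caz^{-\alpha}$. Each such time thus contributes at least $ca$ in expectation.

By (6.1), each time is ordinary with probability at least $3/4$. Ordinary times before $\zeta$ with $|\Delta_n|\le\rho$ are counted in $\Gamma(1/\rho)$. The sum is therefore at least

$$ca\big[(N-1)\{3/4-p-o(1)\}-\Gamma(1/\rho)\big].$$

If $p\le1/4$, Lemma 6.4 now yields

$$cNa\le\Phi(\Delta_N)+CQ^{-2s}Na+C_QNa\,p\log N.$$

Choose $Q$ so that the second term on the right is at most a quarter of the left side. Since $Na$ is bounded below, there is $\varepsilon_1\in(0,\varepsilon]$ such that the same is true of the first term whenever $|\Delta_N|\le\varepsilon_1$ and $N$ is large. We have proved that, for all large $N$,

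$$P\big(\max_{N\le n\le4N}|\Delta_n|>\varepsilon\mid\mathcal F_N\big)\ge\frac{c_Q}{\log N}\quad\text{on }\{|\Delta_N|\le\varepsilon_1,\ |X_N|\le K'\}.\tag{6.8}$$

Take $N=4^i$, and let $I_i$ be the indicator that $4^i$ is ordinary. By Proposition 3.1(a), $|\theta|^{3N}|X_N|\to0$ a.s. So (6.1) gives $E(I_{i+1}\mid\mathcal F_{4^i})\ge3/4$ eventually. The martingale $\sum i^{-1}\{I_i-E(I_i\mid\mathcal F_{4^{i-1}})\}$ converges, and hence $\sum I_i/i=\infty$ a.s.

On the event $\limsup|\Delta_n|<\varepsilon_1$, the conditional probabilities in (6.8) therefore have infinite sum. The conditional Borel–Cantelli lemma then gives $|\Delta_n|>\varepsilon$ infinitely often, a.s. on that event. So the event has probability zero. ∎

**Proof of the Corollary.** By B1, the moment is finite exactly when $\alpha>1/2$. For $\alpha\le1$ apply the Theorem. For $\alpha>1$, Proposition 3.1(a) gives $X_n/n\to0$ a.s., so $J_n\to0$ and Lemma 5.1 applies. ∎

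## 7. Additional results and remarks

The convergence in part (i) depends on the score being redescending.

**Proposition 7.1.** *Assume B1, B2 and B5, with $\alpha\le1$. Suppose that $|\psi(w)|\ge c$ for $|w|\ge b$, as for Huber's score. Then almost surely $T_n$ has no finite limit.*

**Proof.** By symmetry, $P(|U+t|\ge y)\ge P(U\ge y)$ for every $t$. Hence the event $\{|X_n|\ge1/a_n,\ |W_{n+1}|\ge b\}$ has probability at least $ca_n^\alpha$ given $\mathcal F_{n-1}$. By the conditional Borel–Cantelli lemma, applied to even $n$, it occurs infinitely often. For large $n$ it implies $|J_n|\ge c$. ∎

Campbell's algorithm SA2 uses the score B4′. Its scale estimates are computed from an initial sample, and become constants on conditioning. With the printed definitions its weight is $\gamma(x)=x\min(|x|,2.5)$, up to scaling, and this satisfies B2. Part (i) shows that SA2 with harmonic gains is strongly consistent for Cauchy innovations, as her simulation suggested. If a bounded weight was intended, then $J_n\to0$ automatically and Lemma 5.1 gives the same conclusion.

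For Cauchy innovations and a score satisfying B4, the exact condition is $\sum a_n^{3/2}<\infty$. Gains $n^{-\kappa}$ with $1/2<\kappa\le2/3$ meet the usual requirements $\sum a_n=\infty$ and $\sum a_n^2<\infty$, yet almost surely the estimates do not converge to $\theta$.

The proofs cover first-order processes only. We have not proved the converse under B4′, nor determined the exact condition when $\alpha>1$ and $\kappa<1$. Part (ii) concerns almost sure convergence and does not decide convergence in probability.
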